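# Mechanism Design for Bridge Location with Many Prelocated Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what becomes of bridge location with optional preferences when the two regions together contain more than two facilities. Each agent privately knows her location and the facilities she is interested in, and she pays the maximum, the sum, or the minimum of her distances to them. With two facilities, deterministic strategyproof mechanisms are known to approximate the social cost and the maximum cost within a factor of 3 under all three variants.

With more facilities the variants separate. Under the max-variant, ratios of 1 for the social cost and 2 for the maximum cost are always achievable. Under the sum-variant, the best worst-case ratio is linear in the number of facilities. Under the min-variant, it depends on the *spread* $\Delta$, the length of the interval spanned by the facilities divided by the smallest positive offset between facilities of different regions. For each objective we give a deterministic $(2\Delta+1)$-approximation, and for every $\Delta\ge4$ we give a five-facility layout on which no deterministic mechanism does better. For the social cost, the best worst-case deterministic ratio is already $\Theta(\sqrt\Delta)$ with three facilities, and four facilities can force $\Omega(\Delta^{1/4})$ on randomized mechanisms. If locations are public, a balancing mechanism achieves ratio 3 under the min-variant on every layout, which is the best deterministic constant for either objective.

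**Keywords:** Bridge location · optional preferences · outside options · strategyproofness · approximation ratio

## 1 Introduction

A planner who places public infrastructure usually has to ask its users where they live and what they need. Users may lie if lying brings the infrastructure closer. Approximate mechanism design without money [13] measures how much efficiency must be given up to make truthful answers a dominant strategy. In bridge location, the planner chooses a single crossing between two regions whose facilities already exist.

Geng, Liu, Qin, and Fang [6] recently added optional preferences to this problem. Each region has one facility, and an agent may be interested in either facility or in both. Her distances are combined by a maximum, a sum, or a minimum. Geng et al. obtained approximation ratios between 1 and 3 for all three variants and both standard objectives. The earlier models of a bridge between two parallel regions [14, 15] also have exactly one facility per region.

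A real river bank has several schools, depots, or clinics. In this paper we ask which of these guarantees survive when there are more than two facilities. The planner's decision is still a single point on a line, and every agent still likes best a bridge at her own location. One might therefore expect a median rule to keep a constant ratio.

This is true for the max-variant and false for the other two. The min-variant fails most severely. Suppose that each agent visits the nearest clinic that accepts her insurance, and that two clinics nearly face each other across the river. An agent who can use both gains almost nothing from the bridge. However, she can imitate a neighbor who can use only the opposite clinic and for whom a distant bridge is very costly. We show that one further clinic, placed far away, is then enough to rule out any constant deterministic ratio for the social cost.

### 1.1 Related Work

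Moulin characterized strategyproof rules for single-peaked preferences on a line by generalized medians [11], and extended these rules to single-plateau preferences [12]. Our Mechanism 1 is a rule of this kind; what is new is the choice of its weights and its analysis. Procaccia and Tennenholtz [13] began the study of approximation ratios, and our lower bound in Theorem 7 adapts their two-agent argument. We also use the option sets of Barberà and Peleg [1], and the observation of Lu et al. [10] that identical agents cannot gain by a joint misreport.

**Facility Location Games with Optional Preferences.** Serafino and Ventre [16] let agents approve subsets of two facilities that are yet to be placed. Chen et al. [5] and Li et al. [9] studied the min-variant on the line with public locations. Gruszecki and Anshelevich [7] let the choice between max and sum costs be private. Our sum-variant gives agents private weights, and our bounds for it parallel those of Zhang and Li [17] for weighted agents. In our min-variant, a local facility acts as an outside option that caps an agent's cost. Cantala [2] studied public goods with outside options axiomatically, whereas we study approximation ratios.

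**Facility Location Games with Prelocated Facilities.** Chan and Wang [4] and Chan et al. [3] added a shortcut or a pathway to a line. For two parallel regions, Z. Qin et al. [15] required every agent to cross, and G. Qin et al. [14] sent every agent to the nearer facility. The model of Geng et al. [6] contains both and is the closest to ours. For the social cost, they gave optimal mechanisms under the max- and sum-variants, and an upper bound of 3 and a lower bound of 2 under the min-variant. For the maximum cost, they gave upper bounds of $5/3$, $5/3$, and 3, respectively, against the lower bound of $5/3$ from [15]. Agents who are almost indifferent between crossing and staying appear in the hard instances of [6, 14], and we use such agents too. To our knowledge, this model has not been studied with more than two facilities.

### 1.2 Our Contributions

Let $k$ be the number of facilities, $q$ the largest number in one region, and $\Delta$ the spread. Our main result is that the best worst-case deterministic ratio under the min-variant is exactly $2\Delta+1$, for both objectives, whenever $k\ge5$ and $\Delta\ge4$. The upper bound holds on every layout. Two facilities have $\Delta=1$, so it contains both min-variant guarantees of [6]. A constant deterministic ratio becomes impossible at exactly three facilities for the social cost, and at exactly four for the maximum cost.

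We then show that public locations remove the dependence on $\Delta$. The mechanism that achieves this is a clipped mean rather than a median. Table 1 lists the deterministic bounds, and Theorem 6 adds a randomized lower bound.

**Table 1.** Deterministic bounds. Preferences are always private. Upper bounds hold on all layouts with the given parameters, and lower bounds on some such layout. The lower bounds $2\Delta\pm1$ assume $\Delta\ge4$.

| Objective | Locations | Individual cost | Upper bound | Lower bound | Theorem |
|---|---|---|---|---|---|
| Social cost | Private | max | $1$ | $1$ | 1 |
| | | sum | $q$ | $(q+1)/2$ | 2 |
| | | min, $k=3$ | $6\sqrt\Delta+1$ | $\sqrt\Delta-1/2$ | 5 |
| | | min, $k=4$ | $2\Delta+1$ | $2\Delta-1$ | 3, 4 |
| | | min, $k\ge5$ | $2\Delta+1$ | $2\Delta+1$ | 3, 4 |
| Maximum cost | Private | max | $2$ | $2-\varepsilon$ ($k$ large) | 7 |
| | | sum | $q+1$ | $(q+1)/2$ | 8 |
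| | | min, $k=3$ | $7$ | $5/3$ [6, 15] | 10 |
| | | min, $k=4$ | $2\Delta+1$ | $2\Delta-1$ | 9 |
| | | min, $k\ge5$ | $2\Delta+1$ | $2\Delta+1$ | 9 |
| Either | Public | min | $3$ | $3-\varepsilon$ ($k=10$) | 11, 12 |
| Social cost | Public | min, $k=2$ | $2$ | $2$ [6] | 13 |

## 2 Preliminaries

The regions are two parallel lines $L_1$ and $L_2$ with a common coordinate. A *layout* consists of finite nonempty collections $\mathcal F_1$ and $\mathcal F_2$ of facilities on $L_1$ and $L_2$. We write a facility as its coordinate, and distinct facilities may share a coordinate. Let $k=|\mathcal F_1|+|\mathcal F_2|$ and $q=\max\{|\mathcal F_1|,|\mathcal F_2|\}$. As in [6], a bridge at $s$ joins the two points with coordinate $s$ and costs nothing to cross.

Let $H$ be the smallest interval containing all facilities. If $H$ is a point, a bridge there is best for everyone, so we assume that its length $|H|$ is positive. Define
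$$\delta=\min\{|F-F'|:F\in\mathcal F_1,\ F'\in\mathcal F_2,\ |F-F'|>0\},\qquad \Delta=|H|/\delta .$$
We call $\Delta\ge1$ the *spread* of the layout.

There are $n$ agents, each on a publicly known line. The *type* of agent $i$ consists of a location $x_i\in\mathbb R$, a set $P_i$ of facilities on the opposite line, and a set $Q_i$ of facilities on her own line, with $P_i\cup Q_i\ne\emptyset$. The whole type is private except in Section 5.

### Individual costs

The travel cost of agent $i$ to $F'\in Q_i$ is $|x_i-F'|$. Her travel cost to $F\in P_i$ is
$$|x_i-s|+|s-F|=|x_i-F|+2\operatorname{dist}(s,[x_i,F]),\tag{1}$$
where $[x_i,F]$ is the segment between the two points. Her individual cost $C_i(s)$ is defined in one of three ways.

1. **Max-variant:** the largest of her travel costs to the facilities in $P_i\cup Q_i$.
2. **Sum-variant:** the sum of these travel costs.
3. **Min-variant:** the smallest of these travel costs.

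### Social objectives

The social cost is $\mathrm{SC}(s)=\sum_iC_i(s)$, and the maximum cost is $\mathrm{MC}(s)=\max_iC_i(s)$. A mechanism knows the layout and maps the reported types to a bridge position. It is *strategyproof* if no agent can lower her true cost by changing her report, whatever the others report. It is a $\gamma$-approximation if its objective value is at most $\gamma$ times the optimum on every instance. For randomized mechanisms, both definitions use expected values.

An agent is *active* if $C_i$ is not constant.

**Lemma 1.** *Under each variant, $C_i$ is continuous, nonincreasing on $(-\infty,x_i]$, and nondecreasing on $[x_i,\infty)$. Moving the bridge to the nearest point of $H$ does not increase $C_i$. If $i$ is active, the minimizers of $C_i$ form a compact interval $[l_i,u_i]$ that contains $x_i$ and meets $H$.*

We call $[l_i,u_i]$ the *plateau* of agent $i$. By Lemma 1, both objectives have an optimal position in $H$. All proofs are in Appendix A.

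The lower bounds use three kinds of types.

- The type $\langle x;F\rangle$ is located at $x$ and is interested only in the opposite facility $F$. In particular, $\langle F;F\rangle$ has cost $2|s-F|$.
- The type $\langle x;F,F'\rangle$ is also interested in the local facility $F'$.
- A *null type* is located at a local facility and is interested only in it. Its cost is always 0.

**Remark 1.** Suppose that several agents on one line share a type and switch, one at a time, to a common false report. In a strategyproof mechanism, no step lowers their common (expected) cost [10]. Such a group may therefore be treated as a single *player*. In the deterministic case, if some report gives a player a point of its plateau, then its truthful report does too. Also, if one of two players is null and the other has type $\langle F;F\rangle$, the optimum is 0, so every mechanism with a finite ratio outputs $F$.

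## 3 Social Cost

All our upper bounds for private locations come from one family of weighted median rules. For a position $s$, let
$$A(s)=\{i\text{ active}:u_i\le s\},\qquad B(s)=\{i\text{ active}:l_i>s\}.$$
A *weight function* is a nondecreasing, right-continuous function $\theta:H\to(0,\infty)$ that does not depend on the reports.

**Mechanism 1.** Given a weight function $\theta$, output the smallest $s\in H$ with $\theta(s)\,|A(s)|\ge|B(s)|$.

**Lemma 2.** *Mechanism 1 is well defined and strategyproof for every weight function and every variant.*

The next lemma compares the agents who may gain from moving the bridge with agents whose plateaus are left behind.

**Lemma 3.** *Let $s_0$ be the output of Mechanism 1 and let $s^*\in H\setminus\{s_0\}$. Put $\lambda=\theta(s_0)$ if $s^*>s_0$, and $\lambda=1/\lim_{t\uparrow s_0}\theta(t)$ if $s^*<s_0$. There are disjoint sets $G$ and $W$ of active agents such that:*

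1. *$C_i(s_0)\le C_i(s^*)$ for every $i\notin G$;*
2. *every $i\in W$ has $u_i\le s_0$ if $s^*>s_0$, and $l_i\ge s_0$ if $s^*<s_0$;*
3. *$|G|\le\lambda|W|$.*

### 3.1 Max-Variant

**Theorem 1.** *Under the max-variant, Mechanism 1 with $\theta\equiv1$ minimizes the social cost on every layout.*

### 3.2 Sum-Variant

**Theorem 2.** *Under the sum-variant, Mechanism 1 with $\theta\equiv1$ is a $q$-approximation for the social cost. For every $q$, there is a layout with $q$ facilities on each line on which no strategyproof mechanism, even a randomized one, has ratio less than $(q+1)/2$.*

### 3.3 Min-Variant

With the convention $\min\emptyset=\infty$, write
$$g_i(s)=\min_{F\in P_i}\bigl(|x_i-s|+|s-F|\bigr),\qquad r_i=\min_{F'\in Q_i}|x_i-F'| .$$
Then $C_i=\min\{r_i,g_i\}$, and agent $i$ is active exactly when $g_i(x_i)<r_i$. A median rule performs badly when agents with a small cap $r_i$ hold the bridge far from the optimum. The spread limits how small the cap of an active agent can be.

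**Lemma 4.** *Consider the min-variant.*

*(a) Let $i$ be active, and let $F$ be a member of $P_i$ nearest to $x_i$. Then $F\in[l_i,u_i]$ and $r_i>\delta/2$. If $Q_i\ne\emptyset$ and $F'$ is a member of $Q_i$ nearest to $x_i$, then $|x_i-F|<|x_i-F'|$ and $|F-F'|\ge\delta$.*

*(b) In the setting of Lemma 3, let $D=|s^*-s_0|$. If $\kappa>0$ satisfies $D\le\kappa\min\{r_i,D\}$ for all $i\in W$, then*
$$\mathrm{SC}(s_0)\le(1+2\lambda\kappa)\,\mathrm{SC}(s^*),\qquad \mathrm{MC}(s_0)\le(1+2\kappa)\,\mathrm{MC}(s^*).$$

For the upper bounds we rescale so that $H=[0,1]$, which gives $\delta=1/\Delta$. Holding the bridge near an end of $H$ can do more harm than holding it near the middle, so it should require a larger majority. Define
$$\theta_{\mathrm{SC}}(s)=\operatorname{med}\Bigl\{\tfrac1\Delta,\ \sqrt{\tfrac{s}{1-s}},\ \Delta\Bigr\}\quad(s<1),\qquad\theta_{\mathrm{SC}}(1)=\Delta .$$

**Theorem 3.** *Under the min-variant, Mechanism 1 with $\theta_{\mathrm{SC}}$ is a $(2\Delta+1)$-approximation for the social cost on every layout.*

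A mechanism might try to do better by keeping the bridge slightly away from every pair of nearly facing facilities. Agents with tiny caps would then have no reason to exaggerate. The following lemma limits this approach: a player who can pull the bridge past an opposite facility can also place it exactly there.

**Lemma 5.** *Consider two players and a deterministic strategyproof mechanism with a finite ratio for either objective. Let $F$ be a facility opposite to player 2, and fix a type of player 1 whose cost is strictly increasing on $[F,\infty)$. If some report of player 2 gives an output in $[F,\infty)$, then the report $\langle F;F\rangle$ gives the output $F$. The mirror-image statement also holds.*

**Theorem 4.** *Let $\Delta\ge4$ and consider the min-variant. There is a layout with five facilities and spread $\Delta$ on which no deterministic strategyproof mechanism has ratio less than $2\Delta+1$ for the social cost. With four facilities, the same holds with $2\Delta-1$. Both bounds need only two agents.*

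Duplicating facilities extends the bound $2\Delta+1$ to every $k\ge5$. With three facilities, a nearly facing pair can only lie near an end of $H$. The loss is then smaller, but it is still unbounded.

**Theorem 5.** *Consider the min-variant with three facilities. On every layout, some deterministic strategyproof mechanism is a $(6\sqrt\Delta+1)$-approximation for the social cost. For every $\Delta\ge1$, there is a layout of spread $\Delta$ on which no such mechanism has ratio less than $\sqrt\Delta-1/2$.*

Randomization does not restore a constant ratio once there are four facilities.

**Theorem 6.** *Let $\Delta\ge17$ and consider the min-variant. There is a layout with four facilities and spread $\Delta$ on which no randomized strategyproof mechanism has ratio less than $(\Delta-1)^{1/4}/8$ for the social cost.*

## 4 Maximum Cost

We again use Mechanism 1, which is strategyproof by Lemma 2.

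### 4.1 Max-Variant

**Theorem 7.** *Under the max-variant, Mechanism 1 with $\theta\equiv1$ is a 2-approximation for the maximum cost. For every $\varepsilon>0$, there is a layout on which no deterministic strategyproof mechanism has ratio less than $2-\varepsilon$.*

### 4.2 Sum-Variant

**Theorem 8.** *Under the sum-variant, Mechanism 1 with $\theta\equiv1$ is a $(q+1)$-approximation for the maximum cost. On the layout of Theorem 2, no strategyproof mechanism, even a randomized one, has ratio less than $(q+1)/2$.*

### 4.3 Min-Variant

With $H=[0,1]$, let $\theta_{\mathrm{MC}}(s)=1/(n+1)$ for $s<1/2$ and $\theta_{\mathrm{MC}}(s)=n+1$ for $s\ge1/2$. This extends the midpoint rule of [6, Mechanism 4].

**Theorem 9.** *Under the min-variant, Mechanism 1 with $\theta_{\mathrm{MC}}$ is a $(2\Delta+1)$-approximation for the maximum cost on every layout. For $\Delta\ge4$, the deterministic lower bounds of Theorem 4 also hold for the maximum cost.*

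The two objectives differ when there are three facilities.

**Theorem 10.** *Under the min-variant, every layout with three facilities admits a deterministic strategyproof 7-approximation for the maximum cost.*

## 5 Public Locations

In this section the planner knows each $x_i$, and agent $i$ reports only $P_i$ and $Q_i$. This does not remove the linear loss under the sum-variant, because the lower bounds of Theorems 2 and 8 keep all locations fixed. We therefore consider only the min-variant.

We allow any objective of the form $\|(C_1(s),\dots,C_n(s))\|$, where the norm is *monotone*: $\|a\|\le\|b\|$ whenever $0\le a\le b$ coordinatewise. The social cost and the maximum cost are the $\ell_1$ and $\ell_\infty$ cases.

Let $J_i=\{s:g_i(s)<r_i\}$ be the set of positions at which agent $i$ strictly prefers to cross. It is an open interval containing $x_i$ if she is active, and it is empty otherwise. Let $\pi_i(s)$ be the point nearest to $s$ in the closure of $J_i\cup\{x_i\}$. The *pull* of agent $i$ is
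$$w_i(s)=\pi_i(s)-x_i .\tag{2}$$
Her pull grows in magnitude as the bridge moves away, and it stops growing once she would no longer use the bridge. By exaggerating, she can strengthen her pull only at positions that are useless to her.

Let $w^+(s)$ and $w^-(s)$ be the vectors with entries $\max\{w_i(s),0\}$ and $\max\{-w_i(s),0\}$.

**Mechanism 2.** Output the smallest $s\in[\min_ix_i,\max_ix_i]$ with $\|w^+(s)\|\ge\|w^-(s)\|$.

For the social cost, the output solves $\sum_iw_i(s)=0$. This is Huber's clipped mean [8], except that each agent reports her own clipping points.

**Theorem 11.** *With public locations and the min-variant, Mechanism 2 is strategyproof and a 3-approximation, for every layout and every monotone norm.*

**Theorem 12.** *With public locations and the min-variant, for every $\varepsilon>0$ there is a layout with ten facilities on which no deterministic strategyproof mechanism has ratio less than $3-\varepsilon$, for either the social cost or the maximum cost.*

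With two facilities, an agent's crossing cost is public, and a sharper pull is available:
$$w_i(s)=\operatorname{sgn}(s-x_i)\,\bigl(C_i(s)-C_i(x_i)\bigr).\tag{3}$$

**Theorem 13.** *With public locations, the min-variant, and $k=2$, Mechanism 2 with the pulls (3) is strategyproof and a 2-approximation for every monotone norm.*

Theorem 4 of [6] states that, for $k=2$ and the min-variant, no deterministic strategyproof mechanism has ratio less than 2 for the social cost. Its proof keeps the locations fixed, so it applies when they are public. Hence Theorem 13 is tight for the social cost.

## 6 Conclusion and Future Work

The three cost variants all admit small constant ratios with two facilities, but they behave differently with more. The max-variant keeps constant ratios, and the sum-variant loses a factor linear in the number of facilities. The min-variant depends on the geometry. Its best worst-case deterministic ratio is $2\Delta+1$ for $k\ge5$ and $\Delta\ge4$, and it falls to 3 when locations are public.

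Constant-factor gaps remain for the sum-variant and for three facilities, and an additive gap of 2 remains for four. For randomized mechanisms under the min-variant with private locations, the worst-case social cost ratio lies between $\Omega(\Delta^{1/4})$ and $O(\Delta)$. We do not know whether randomization gives a constant ratio for the social cost with three facilities, or for the maximum cost in general. It would also be useful to determine the best ratio on each individual layout.

## A Appendix

In every approximation proof for Mechanism 1, $s_0$ is the output and $s^*\in H$ is an optimal position. We assume $s^*\ne s_0$, put $D=|s^*-s_0|$, and take $G$, $W$, and $\lambda$ from Lemma 3. In every lower bound we may assume that the mechanism has a finite ratio.

### Proof of Lemma 1.

By (1), each travel cost is either a constant, or a constant plus twice the distance from $s$ to a segment containing $x_i$ and a point of $H$. Such a function has the stated continuity, monotonicity, and projection properties. Maxima, sums, and minima preserve them.

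The minimizers of $C_i$ therefore form a closed interval that contains $x_i$ and meets $H$. As $s\to+\infty$ and as $s\to-\infty$, $C_i(s)$ tends to the same, possibly infinite, limit, which is its supremum. So the interval is bounded unless $C_i$ is constant. ∎

### Proof of Lemma 2.

The function $\Phi(s)=\theta(s)|A(s)|-|B(s)|$ is nondecreasing and right-continuous. At the right end of $H$ it is nonnegative, because every plateau meets $H$. Hence the output exists. Whatever an agent reports, she contributes $\theta(t)$, $0$, or $-1$ to $\Phi(t)$.

Let $s_0$ be the output when agent $i$ is truthful. Let $s'$ and $\Phi'$ be the output and the function after she misreports. She cannot gain if she is inactive or if $s_0\in[l_i,u_i]$.

**Case 1.** $s_0>u_i$. A gain requires $s'<s_0$. Then $t=\max\{s',u_i\}$ lies in $H$ and $t<s_0$. Her truthful contribution at $t$ is $\theta(t)$, the largest possible. So $\Phi(t)\ge\Phi'(t)\ge\Phi'(s')\ge0$, contradicting the minimality of $s_0$.

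**Case 2.** $s_0<l_i$. Her truthful contribution at $s_0$ is $-1$, the smallest possible. So $\Phi'(s_0)\ge\Phi(s_0)\ge0$ and $s'\le s_0$. She does not gain. ∎

### Proof of Lemma 3.

If $s^*>s_0$, take $G=B(s_0)$ and $W=A(s_0)$. An active agent outside $G$ has $l_i\le s_0$, so her cost is nondecreasing on $[s_0,\infty)$. This gives property 1. Properties 2 and 3 follow from the definitions.

If $s^*<s_0$, take $G=\{i\text{ active}:u_i<s_0\}$ and $W=\{i\text{ active}:l_i\ge s_0\}$. Properties 1 and 2 follow in the same way. For all $t<s_0$ close enough to $s_0$, we have $t\in H$, $A(t)=G$, and $B(t)=W$. The minimality of $s_0$ gives $\theta(t)|G|<|W|$. Letting $t\uparrow s_0$ proves property 3. ∎

### Proof of Theorems 1 and 2.

Let $p=1$ under the max-variant and $p=q$ under the sum-variant. By (1), $C_i$ is convex and piecewise linear, and its slopes are even integers of absolute value at most $2p$. Outside the plateau the slope is nonzero. Therefore
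$$C_i(s^*)\ge C_i(s_0)+2D\quad(i\in W),\qquad C_i(s_0)\le C_i(s^*)+2pD\quad(\text{all }i).\tag{4}$$
In particular, $\mathrm{SC}(s^*)\ge2D|W|$. Since $|G|\le|W|$,
$$\mathrm{SC}(s_0)\le\mathrm{SC}(s^*)+2pD|G|-2D|W|\le\mathrm{SC}(s^*)+2(p-1)D|W|\le p\,\mathrm{SC}(s^*).$$

For the lower bound in Theorem 2, place $q$ facilities at 0 on $L_2$ and $q$ facilities at 1 on $L_1$. Agent 1 on $L_1$ has type $\langle0;0\rangle$, and agent 2 on $L_2$ has type $\langle1;1\rangle$. The random output $S$ satisfies $\mathbb E|S|+\mathbb E|1-S|\ge1$, so by symmetry we may assume $\mathbb E|S|\ge1/2$.

Now let agent 1 be interested in all $q$ opposite facilities, and let $S'$ be the new output. Her original type must not gain from this report, so $\mathbb E|S'|\ge1/2$. The expected social cost of the new instance is
$$\mathbb E\bigl[2q|S'|+2|1-S'|\bigr]\ge2(q-1)\,\mathbb E|S'|+2\ge q+1,$$
whereas a bridge at 0 has social cost 2. ∎

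### Proof of Lemma 4.

(a) We have $C_i(F)\le|x_i-F|=C_i(x_i)$, so $F$ lies in the plateau. If $Q_i=\emptyset$, then $r_i=\infty$. Otherwise, activity means $|x_i-F|<|x_i-F'|=r_i$. So $F$ and $F'$ have different coordinates and lie on different lines. Hence $\delta\le|F-F'|<2r_i$.

(b) If $G=\emptyset$, no agent pays more at $s_0$ than at $s^*$. Otherwise $W\ne\emptyset$. Every $i\in W$ has $|x_i-s^*|\ge D$, so $C_i(s^*)\ge\min\{r_i,D\}\ge D/\kappa$. Thus $D|W|\le\kappa\,\mathrm{SC}(s^*)$ and $D\le\kappa\,\mathrm{MC}(s^*)$. Each $C_i$ is 2-Lipschitz, so
$$\mathrm{SC}(s_0)\le\mathrm{SC}(s^*)+2D|G|\le\mathrm{SC}(s^*)+2\lambda D|W|,\qquad \mathrm{MC}(s_0)\le\mathrm{MC}(s^*)+2D .$$
Both claims follow. ∎

### Proof of Theorem 3.

The function $\theta_{\mathrm{SC}}$ is continuous and satisfies $\theta_{\mathrm{SC}}(1-s)=1/\theta_{\mathrm{SC}}(s)$. The reflection $s\mapsto1-s$ therefore exchanges the two cases in the conclusion of Lemma 3. We use only that conclusion, so we may assume $s^*>s_0$. Then $\lambda=\theta_{\mathrm{SC}}(s_0)$ and $D\le1-s_0$.

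We apply Lemma 4(b) with $\kappa=\Delta/\lambda$, which gives the ratio $1+2\Delta$. Since $\lambda\le\Delta$, we only need to show $\lambda D\le\Delta r_i$ for every $i\in W$ with $r_i<\infty$. We have
$$\lambda D\le\max\bigl\{\sqrt{s_0(1-s_0)},\ \delta(1-s_0)\bigr\}.$$
The first term is at most $1/2$, which is less than $\Delta r_i$ by Lemma 4(a). For the second term we must show $r_i\ge\delta^2(1-s_0)$.

**Case 1.** $s_0\ge\delta/2$. Then $\delta^2(1-s_0)\le\frac\delta2\cdot\delta(2-\delta)\le\frac\delta2<r_i$.

**Case 2.** $s_0<\delta/2$. Take $F$ and $F'$ as in Lemma 4(a). We have $0\le F\le u_i\le s_0<\delta$, $F'\ge0$, and $|F-F'|\ge\delta$. These force $F'\ge\delta$. Since $x_i\le s_0$, we get $r_i\ge\delta-s_0$. Finally,
$$\delta-s_0-\delta^2(1-s_0)=(1-\delta)\bigl(\delta-(1+\delta)s_0\bigr)\ge0,$$
because $\delta\le1$ and $s_0<\delta/2$. ∎

### Proof of Lemma 5.

Let $f$ be the mechanism and $t$ the type of player 1. Let $O$ be the set of outputs that player 2 can obtain against $t$. By strategyproofness, every type of player 2 receives a point that minimizes its cost over $O$.

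Suppose that $\rho=|f(t,\langle F;F\rangle)-F|>0$. Then $O$ does not meet $(F-\rho,F+\rho)$. By hypothesis, $v=\inf(O\cap[F,\infty))$ is finite, and $v\ge F+\rho$. Put $y=v-\rho/2$.

The type $\langle y;F\rangle$ ranks positions by their distance from $[F,y]$. The points of $O$ to the left of $F$ are at distance at least $\rho$ from this segment. The points of $O$ at or just above $v$ are at distance less than $\rho$. Hence
$$f(t,\langle y;F\rangle)\ge v>y .$$

Now let player 1 report a null type. By Remark 1, player 2 can then obtain $F$, so the output for $\langle y;F\rangle$ lies in its plateau $[F,y]$. The cost of $t$ is strictly increasing on $[F,\infty)$, so player 1 gains from this misreport. This is a contradiction. ∎

### Proof of Theorem 4.

Let $\mathcal F_2=\{-\Delta,0,\Delta\}$. Let $\mathcal F_1=\{-2,2\}$ for five facilities and $\mathcal F_1=\{-2\}$ for four. In both layouts $|H|=2\Delta$ and $\delta=2$, so the spread is $\Delta$.

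We treat both objectives at once, for later use in Theorem 9. Put $c=0$ for the social cost and $c=1$ for the maximum cost. Agents 1 and 2 lie on $L_1$ and have types $\langle-\Delta-c;-\Delta\rangle$ and $\langle\Delta+c;\Delta\rangle$. Let $s$ be the output.

For $\eta\in(0,1)$, let $t_\eta=\langle-1+\eta;0,-2\rangle$. This type has plateau $[-1+\eta,0]$, where its cost is $1-\eta$. Its cost never exceeds $1+\eta$.

**Case 1.** $s\le0$. The cost of agent 2 is strictly decreasing on $(-\infty,0]$. By the mirror image of Lemma 5, with the roles of the agents exchanged, agent 1 can obtain the output 0. If her type is changed to $t_\eta$, the output therefore lies in $[-1+\eta,0]$. She pays $1-\eta$, and agent 2 pays at least $2\Delta+c$. With a bridge at $\Delta$, they would pay $1+\eta$ and $c$. For either objective, the ratio is at least $(2\Delta+1-\eta)/(1+\eta)$.

**Case 2.** $s>0$. With five facilities, this is symmetric to Case 1. With four, Lemma 5 shows that agent 2 can obtain the output 0. If her type is changed to $t_\eta$, the output lies in $[-1+\eta,0]$. She pays $1-\eta$, and agent 1 pays at least $2\Delta-2+c$. With a bridge at $-\Delta$, they would pay $1+\eta$ and $c$. The ratio is at least $(2\Delta-1-\eta)/(1+\eta)$.

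Letting $\eta\to0$ completes the proof. ∎

### Proof of Theorem 5.

We first prove the upper bound. After rescaling and possibly reflecting, the facilities have coordinates $0$, $e$, and $1$, with $0\le e\le1/2$. Then $\delta\ge e$. We claim that, for any weight function, Lemma 4(b) applies with
$$\kappa=2\Delta\ \text{ if }s^*>s_0,\qquad\kappa=3\ \text{ if }s^*<s_0.\tag{5}$$
The first choice is valid because $D\le1=\Delta\delta<2\Delta r_i$. For the second, let $i\in W$ have $r_i<\infty$, and note that $D\le s_0\le l_i\le x_i$.

If $s_0\le e$, then $D\le e\le\delta<2r_i$. If $s_0>e$, take $F$ and $F'$ as in Lemma 4(a). Since $F\ge l_i>e$, we have $F=1$ and hence $F'\le1/2$. The agent is closer to $F$ than to $F'$, so $x_i>(1+F')/2\ge3F'/2$. Thus $r_i=x_i-F'>x_i/3\ge D/3$. This proves (5).

Now use Mechanism 1 with $\theta\equiv1/\sqrt\Delta$. The ratio is at most $1+4\sqrt\Delta$ if $s^*>s_0$, and at most $1+6\sqrt\Delta$ if $s^*<s_0$.

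We next prove the lower bound. Let $\mathcal F_2=\{0\}$ and $\mathcal F_1=\{1,\Delta\}$. Player 1 consists of $m=\lfloor2\sqrt\Delta\rfloor$ agents on $L_1$ of type $\langle0;0\rangle$. Player 2 is one agent on $L_2$ of type $\langle\Delta;\Delta\rangle$. Let $s$ be the output. Player 2 can obtain 0 by reporting a null type, so $s\ge0$.

**Case 1.** $s\ge1/2$. Change the type of player 2 to $\langle1;1\rangle$. If $s\ge1$, the new output is 1 by Lemma 5. If $s<1$, strategyproofness makes the new output at least as close to 1 as $s$ is. In both cases it is at least $1/2$, so the social cost is at least $m$. A bridge at 0 has social cost 2. The ratio is at least $m/2\ge\sqrt\Delta-1/2$.

**Case 2.** $0\le s<1/2$. Change the type of player 1 to $\langle0;0,1\rangle$, whose cost at position $z$ is $\min\{1,2|z|\}$. Its old report gives it a cost below 1, so the new output is less than $1/2$. Player 2 then pays more than $2\Delta-1$. A bridge at $\Delta$ has social cost $m$. The ratio is at least $(2\Delta-1)/m\ge\sqrt\Delta-1/2$. ∎

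### Proof of Theorem 6.

Put $T=\Delta-1$, $h=T^{1/4}\ge2$, $y=h^2$, and $m=\lceil h^3\rceil\le\frac98h^3$. Let $\mathcal F_2=\{0\}$ and $\mathcal F_1=\{-1,1,T\}$, so the spread is $\Delta$. Player 1 consists of $m$ agents on $L_1$ of type $\langle0;0\rangle$. Player 2 is one agent on $L_2$ of type $\langle T;T\rangle$. Let $S$ be the output of a strategyproof mechanism with ratio $\gamma$. We bound the probability of three ranges that cover the line.

**Range 1.** $|S|>y$. A bridge at 0 has social cost $2T$, so $2m\,\mathbb E|S|\le2\gamma T$. By Markov's inequality,
$$\Pr[|S|>y]\le\frac{\gamma T}{my}\le\frac\gamma h .$$

**Range 2.** $|S|\le1$. Change the type of player 1 to $\langle1;0,-1\rangle$, and let $S'$ be the new output. The cost $C$ of this type takes values in $[1,2]$. It equals 1 on $[0,1]$, and it equals 2 whenever $|s|\ge3/2$. By Remark 1,
$$2-\Pr[|S'|<3/2]\le\mathbb E\,C(S')\le\mathbb E\,C(S)\le2-\Pr[0\le S\le1].$$
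When $|S'|<3/2$, player 2 pays at least $2T-3\ge T$. In the new instance, a bridge at $T$ has social cost $2m$. Hence
$$\Pr[0\le S\le1]\le\Pr[|S'|<3/2]\le\frac{2\gamma m}T\le\frac{9\gamma}{4h}.$$
The type $\langle-1;0,1\rangle$ gives the same bound for $\Pr[-1\le S\le0]$.

**Range 3.** $1\le|S|\le y$. In the original instance, change the type of player 2 to $\langle y;1,0\rangle$, and let $S''$ be the new output. The cost of this type takes values in $[y-1,y]$. It equals $y-1$ on $[1,y]$, and it equals $y$ whenever $|s|\le1/2$. As in Range 2, strategyproofness gives $\Pr[1\le S\le y]\le\Pr[|S''|>1/2]$.

When $|S''|>1/2$, the agents of player 1 pay more than $m$ in total. In the new instance, a bridge at 0 has social cost $y$. Hence
$$\Pr[1\le S\le y]\le\frac{\gamma y}m\le\frac\gamma h .$$
The type $\langle-y;-1,0\rangle$ gives the same bound for $\Pr[-y\le S\le-1]$.

Adding the bounds gives $1\le(1+\frac92+2)\gamma/h$, so $\gamma\ge h/8$. ∎

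### Proof of Theorems 7 and 8.

Let $p$ be as in the proof of Theorems 1 and 2. If $G=\emptyset$, the output is optimal. Otherwise $W\ne\emptyset$, and (4) gives $\mathrm{MC}(s^*)\ge2D$ and
$$\mathrm{MC}(s_0)\le\mathrm{MC}(s^*)+2pD\le(p+1)\,\mathrm{MC}(s^*).$$

For the lower bound in Theorem 7, let $\eta$ be the reciprocal of a large integer, and place facilities at $0,\eta,2\eta,\dots,1$ on both lines. Two agents on $L_1$ have types $\langle0;0\rangle$ and $\langle1;1\rangle$, so the optimum is 1. By symmetry, assume that the output satisfies $s\le1/2$. If $s<0$, the ratio exceeds 2.

Otherwise choose an opposite facility $F\in[s-\eta,s]$, and change the first type to $\langle s;F\rangle$. By Remark 1 the new output lies in $[F,s]$, so the second agent pays at least $2(1-s)$. A bridge at $(1+s)/2$ has maximum cost at most $1-s+\eta$. Since $1-s\ge1/2$, the ratio is at least $2/(1+2\eta)$.

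For the lower bound in Theorem 8, take the second instance in the proof of Theorem 2. Its expected maximum cost is at least $2q\,\mathbb E|S'|\ge q$. A bridge at $1/(q+1)$ has maximum cost $2q/(q+1)$. ∎

### Proof of Theorem 9.

If $G=\emptyset$, the output is optimal. Otherwise $1\le|G|\le\lambda n$, so $\lambda=n+1$. By the definition of $\theta_{\mathrm{MC}}$, either $1/2\le s_0<s^*$ or $s^*<s_0\le1/2$. Hence $D\le1/2<\Delta r_i$ for every $i\in W$. Lemma 4(b) with $\kappa=\Delta$ gives the ratio $2\Delta+1$.

The lower bounds are the case $c=1$ in the proof of Theorem 4. ∎

### Proof of Theorem 10.

Normalize as in the proof of Theorem 5, and use Mechanism 1 with $\theta\equiv1/(n+1)$. If $s^*>s_0$, then $|G|\le n/(n+1)$, so $G$ is empty and the output is optimal. If $s^*<s_0$, then (5) and Lemma 4(b) give the ratio $1+2\cdot3=7$. ∎

### Proof of Theorem 11.

For every report, the pull $w_i$ is continuous and nondecreasing, and $w_i(x_i)=0$. Beyond this we use only two properties, here with $\beta=2$.

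- **(P1)** If $t$ lies in the true set $J_i$, no report of agent $i$ gives a larger value of $|w_i(t)|$ than the truthful one.
- **(P2)** For the truthful report and every $s$, we have $|w_i(s)|\le C_i(s)\le C_i(x_i)+\beta|w_i(s)|$.

Property (P1) holds because every report has $|w_i(t)|\le|t-x_i|$, with equality for the truthful report when $t\in J_i$.

Property (P2) is trivial for an inactive agent. For an active agent, put $z=\pi_i(s)$. If $z=s$, then $g_i(z)\le r_i$. Otherwise $z$ is an endpoint of $J_i$, and $g_i(z)=r_i=C_i(s)$. In both cases $C_i(s)=g_i(z)$. Property (P2) now follows from
$$|z-x_i|\le g_i(z)\le g_i(x_i)+2|z-x_i|.$$

Let $\Psi(s)=\|w^+(s)\|-\|w^-(s)\|$. This function is continuous and nondecreasing, and $\Psi(\min_ix_i)\le0\le\Psi(\max_ix_i)$. So the output $s_0$ exists and satisfies $\Psi(s_0)=0$.

**Strategyproofness.** Suppose that a misreport of agent $i$ changes her pull to $w_i'$, the function $\Psi$ to $\Psi'$, and the output to $s'$, with $C_i(s')<C_i(s_0)$. Then $s_0\ne x_i$. Also $C_i(s')<r_i$, so both $s'$ and $x_i$ lie in $J_i$.

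If $s_0>x_i$, then $s'<s_0$. The point $t=\max\{s',x_i\}$ lies in $J_i$ and is less than $s_0$. By (P1), $w_i(t)\ge w_i'(t)\ge0$. Hence $\Psi(t)\ge\Psi'(t)\ge\Psi'(s')=0$, contradicting the minimality of $s_0$.

If $s_0<x_i$, then $s'>s_0$. Since $J_i$ is open, it contains a point $t$ with $s_0<t<\min\{s',x_i\}$. By (P1), $w_i(t)\le w_i'(t)\le0$. Hence $\Psi'(t)\ge\Psi(t)\ge\Psi(s_0)=0$, contradicting the minimality of $s'$.

**Approximation ratio.** Let $s^*$ be any position. We use only $\Psi(s_0)=0$, so by symmetry assume $s^*\ge s_0$. If $x_i\le s_0$, then Lemma 1 and (P2) give $0\le w_i(s_0)\le C_i(s_0)\le C_i(s^*)$. If $x_i>s_0$, then $w_i(s_0)\le0$, and (P2) together with $C_i(x_i)\le C_i(s^*)$ gives $C_i(s_0)\le C_i(s^*)+\beta|w_i(s_0)|$.

Writing $C(s)$ for the vector of costs, we obtain the coordinatewise inequalities
$$w^+(s_0)\le C(s^*),\qquad C(s_0)\le C(s^*)+\beta\,w^-(s_0).$$
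Therefore
$$\|C(s_0)\|\le\|C(s^*)\|+\beta\|w^-(s_0)\|=\|C(s^*)\|+\beta\|w^+(s_0)\|\le(1+\beta)\|C(s^*)\|.$$
With $\beta=2$, the ratio is at most 3. ∎

### Proof of Theorem 12.

For small $\eta>0$, let $\mathcal F_2=\{-2,-1,-\eta,0,1\}$ and $\mathcal F_1=\{-1,0,\eta,1,2\}$. Agent 1 is at $-1$ on $L_1$, and agent 2 is at $1$ on $L_2$. Reflecting about 0 and exchanging the lines preserves this configuration.

Put $c=0$ for the social cost and $c=1$ for the maximum cost. Give the agents the types $\langle-1;-1-c\rangle$ and $\langle1;1+c\rangle$. By symmetry, assume that the output satisfies $s\le0$.

If agent 2 reports the null type at 1, then agent 1 can obtain $-1$ by reporting $\langle-1;-1\rangle$. By Remark 1, the output for her true type then lies in $[-1-c,-1]$. The true cost of agent 2 is strictly decreasing on $(-\infty,1]$, and she must not gain from the null report. Hence $s\ge-2$.

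Now give agent 1 the preferences $P_1=\{-2,0\}$ and $Q_1=\{\eta\}$. Her plateau is $[-2,0]$, where she pays 1, and her cap is $1+\eta$. Since her old report gives $s\in[-2,0]$, the new output lies in $[-2,0]$. So agent 1 pays 1 and agent 2 pays at least $2+c$. With a bridge at 1, they would pay $1+\eta$ and $c$. For either objective, the ratio is at least $3/(1+\eta)$. ∎

### Proof of Theorem 13.

By Lemma 1, the pulls (3) are continuous and nondecreasing, and they vanish at $x_i$. They satisfy (P2) with $\beta=1$.

For (P1), let $t$ lie in the true set $J_i$. The truthful report gives $|w_i(t)|=g_i(t)-g_i(x_i)$. There is only one opposite facility, so any reported cost function is either constant or equal to $\min\{r',g_i\}$ for some $r'\in[0,\infty]$, with the same $g_i$. Since $g_i(t)\ge g_i(x_i)$,
$$\min\{r',g_i(t)\}-\min\{r',g_i(x_i)\}\le g_i(t)-g_i(x_i).$$
So (P1) holds, and the proof of Theorem 11 gives strategyproofness and the ratio $1+\beta=2$. ∎
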